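# Fully Dynamic Approximate OPTICS with Constantly Many Edits per Update in Low Dimensional Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An OPTICS diagram displays the density-based clusters of a dataset at all scales. Gan and Tao showed how to compute a $\rho$-approximate diagram of $n$ static points in near-linear time when *minPts* is constant. We study datasets that undergo insertions and deletions. Our algorithms are deterministic and assume a fixed dimensionality $d$ and word-size integer coordinates. Their costs depend neither on *minPts* nor on the spread of the data.

For fixed $\rho$ and any given *minPts*, we maintain a $\rho$-approximate diagram explicitly in $O(\log^2 n)$ amortized time per update. Each update makes only $O(1)$ edits, such as moving a block of bars. The exact diagram can require $\Omega(n)$ edits per update, even in the plane. For $d\ge2$, our number of edits is optimal up to a factor $O(\log(2/\rho))$, as a function of $\rho$ and *minPts*, among diagrams that preserve all merge heights within a factor $1+\rho$.

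We also give a near-linear-space index, with polylogarithmic amortized update time for fixed $\rho$, that covers all values of *minPts* at once. It answers approximate cluster group-by queries in which both $\epsilon$ and *minPts* are chosen at query time. It also extracts, for any *minPts*, the approximate diagram restricted to any subset of the points.

**Keywords:** OPTICS; Density-Based Clustering; Dynamic Data Structures

## 1 INTRODUCTION

DBSCAN [7] calls a point *core* if at least *minPts* points lie within distance $\epsilon$ of it, and builds clusters by chaining nearby core points. Good parameter values are seldom known in advance. OPTICS [1] helps to find them by drawing one bar per point, in an order that turns each cluster, at each $\epsilon$, into a *valley*. Gan and Tao [9] made the notion of valley precise and defined $\rho$-approximate OPTICS. For constant *minPts* they computed it in $O(n\log n+(1/\rho)^{d/2}n)$ expected time, together with an index that groups query points by cluster at any $\epsilon$.

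Their diagram and index are static. Their earlier work [8] supports updates, but only for one pair $(\epsilon,\mathit{minPts})$ fixed beforehand. A user must therefore choose between exploring the parameters and changing the data.

Running [8] at many scales does not resolve this. It multiplies the cost by the logarithm of the spread (the ratio of the largest to the smallest distance), and it still fixes *minPts*. It also gives no diagram. A diagram is a single permutation in which the clusters of all scales are contiguous, and one deletion can split a large cluster in a way that its current order does not anticipate. We will show that two insertions can force a constant fraction of the exact diagram to be rearranged.

This paper shows that any fixed amount of approximation removes that instability.

### 1.1 Our Results

We work in the word RAM. The dataset $P$ consists of $n$ distinct points in $\{0,\dots,2^w-1\}^d$, where $w$ is the word length and $d$ is fixed. All parameters fit in $O(1)$ words. (See [5] for the difficulties that grid methods meet on a real RAM.) Let $0<\rho<1$, and write

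$$k=\mathit{minPts},\qquad \Lambda=\log_2(2/\rho).$$

The notation $O_\rho(\cdot)$ hides a factor $(2/\rho)^{O(d)}$. No bound hides a dependence on $k$ or $w$.

1. **A dynamic diagram (Theorem 4.6).** For any given $k$, a $\rho$-approximate diagram can be maintained in $O_\rho(\log^2 n)$ amortized time per update, with $O(\log n)$-time access to any bar. In the worst case, an update makes
$$O\big(\Lambda\cdot(1/\rho+\min\{k,\rho^{-d}\})\big)$$
edits to it.

2. **A dynamic index for all parameters (Theorem 5.3).** One structure, with $O_\rho(\log^5 n)$ amortized update time, groups any $Q\subseteq P$ by cluster for any $(\epsilon,k)$ in $O_\rho(|Q|\log n)$ amortized time. Distances are approximated, including those that decide which points are core, but $k$ is not. For any $k$, the structure also returns the approximate diagram restricted to $Q$, in $O_\rho(|Q|\operatorname{polylog}n)$ amortized time.

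3. **Lower bounds (Theorem 6.1).** For $d\ge2$, preserving merge heights within a factor $1+\rho$ (Definition 3.1) requires $\Omega(1/\rho+\min\{k,\rho^{-d}\})$ edits per update. For constant $k$, exact OPTICS requires $\Omega(n)$.

The upper bounds rest on three ideas.

- **Idea 1: One exit per cluster.** The diagram of [9] comes from running Prim's algorithm on a minimum spanning tree. We build a different tree, in which every cluster is attached to the rest by a single edge. Any Euler tour of this tree is a valid diagram, and Euler tours change little under links and cuts.
- **Idea 2: Grids that do not nest.** We use grids whose boundaries never coincide across scales. A tiny group of points is then split by at most $d$ of the coarser grids. This confines an update to a few scales without randomization.
- **Idea 3: Hiding dominant counts.** One insertion can raise densities at every scale. When a cell outweighs its surroundings, however, its exact count matters only locally and need not be stored in the graph. The cell of a given point fails to dominate at only $O_\rho(\log n)$ scales.

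### 1.2 Paper Organization

Section 2 reviews earlier work and the tools we use. Section 3 formalizes the problem and develops the grids. Section 4 presents the dynamic diagram, and Section 5 the index for all parameters. Section 6 gives the lower bounds, and Section 7 concludes. Longer proofs are in the appendix.

## 2 RELATED WORK

### 2.1 DBSCAN, OPTICS, and Valleys

A point of $P$ is *$\epsilon$-core* if at least $k$ points of $P$, itself included, are within Euclidean distance $\epsilon$ of it. Join two $\epsilon$-core points if their distance is at most $\epsilon$. By a *cluster* we mean a connected component of this graph. DBSCAN also assigns each non-core point to every cluster that has a point within distance $\epsilon$ of it. A *cluster group-by query* [8] takes $Q\subseteq P$ and returns the non-empty intersections of $Q$ with the clusters so extended.

For distinct $p,q$, the *merge height* $mh(p,q)$ is the least $\epsilon$ at which they are core points of the same cluster. It is $\infty$ if $n<k$. These values describe the HDBSCAN hierarchy [2].

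We recall the terminology of [9]. A *diagram*, or height-augmented permutation, is a sequence $(o_1,h_1),\dots,(o_n,h_n)$ that lists $P$. We take $h_1=\infty$. An *$H$-valley* is a maximal block of at least two bars in which all bars but the first have height at most $H$. Its *backbone* is its set of $H$-core points.

We need one fact about the exact OPTICS diagram [9, Appendix A]. For $H$ up to its parameter $\epsilon_{max}$, two distinct points are in the backbone of the same $H$-valley if and only if their merge height is at most $H$. Accordingly, a diagram is *$\rho$-approximate* [9, Definition 4.1] if the following hold for all $H\le\epsilon_{max}/(1+\rho)$:

- If $mh(p,q)\le H$, then $p,q$ are in the backbone of one of its $H$-valleys.
- If $p,q$ are in such a backbone, then $mh(p,q)\le(1+\rho)H$.

### 2.2 Updates and Varying Parameters

The closest dynamic result is that of Gan and Tao [8]. It maintains one approximate DBSCAN clustering through dynamic connectivity on a graph of grid cells, and it relaxes the definition of core points as well as that of edges. We borrow both devices.

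Shin, Shomorony, and Macgregor [17] use Euler tours to maintain a variant of DBSCAN with fixed parameters, and name dynamic HDBSCAN as a direction for future work. Incremental algorithms for exact OPTICS [12, 13] are subject to our linear lower bound whenever they store the ordering explicitly. De Man, Dhulipala, and Gowda [6] maintain the exact single-linkage dendrogram of a dynamic forest. Their costs depend on its height or on the number of changes, and both can be linear.

Fast static algorithms for one value of $k$ appear in [4, 9, 21]. Static methods that serve several values include [15, 20]. The family of clusterings over all $(\epsilon,k)$ is also studied as the degree-Rips hierarchy [16]. We know of no earlier structure with polylogarithmic update time for this family, or for an approximate diagram.

### 2.3 Dynamic Forests

**Lemma 2.1 ([11]).** *In an initially edgeless graph on $N$ vertices, a spanning forest can be maintained deterministically in $O(\log^2N)$ amortized time per edge insertion or deletion, with connectivity queries in $O(\log N)$ time. A minimum (or maximum) spanning forest can be maintained in $O(\log^4N)$ amortized time. Each update changes at most two forest edges.*

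Our vertex sets change too. We reserve spare vertices and rebuild after every $\Theta(n)$ point updates. Inserting the current forest edges first preserves the spanning forest. Rebuilding also keeps the space within a polylogarithmic factor of the graph size.

An *Euler tour* of a tree can be stored as a sequence of *tokens*: one loop token per vertex, and one token per direction of each edge. A link, a cut, or a change of root takes $O(1)$ splits, concatenations, and token insertions or deletions [10, 19]. Each of these costs $O(\log N)$ time in a balanced search tree.

## 3 FORMALIZATION

### 3.1 Faithful Diagrams and Edits

**Definition 3.1.** *A diagram is **$\rho$-faithful** if, for all $i<j$,*
$$\frac{mh(o_i,o_j)}{1+\rho}\ \le\ \max_{i<t\le j}h_t\ \le\ mh(o_i,o_j).$$

Two points share an $H$-valley exactly when the maximum above is at most $H$. Hence a $\rho$-faithful diagram is $\rho$-approximate for every $\epsilon_{max}$. Faithfulness also keeps noise points out of valleys, so that the width of a valley is meaningful.

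**Definition 3.2.** *An **edit** does one of the following:*

- *inserts or removes the bar of the point being updated;*
- *moves a block of consecutive bars to another position;*
- *gives all bars in a block one common height.*

Merge heights for $k=1$ and $k=2$ coincide, so we assume $k\ge2$ when constructing diagrams.

### 3.2 A Rounded Distance

Let $b=\lceil2/\rho\rceil$. For each integer $i$, *octave $i$* consists of the $b$ *levels*
$$r=4d\,m\,2^i,\qquad m=b,\dots,2b-1.$$
Write $r^-$ and $r^+$ for the levels just below and just above $r$. Thus $r^+=r+4d\,2^i$.

The *cells* of octave $i$ are the half-open cubes of side $2^i$ **centered** at the points of $2^i\mathbb Z^d$. We group them into *boxes* of $b\times\dots\times b$ cells. Each level uses the cells and boxes of its octave. Two points are *$r$-close* if the centers of their cells are within distance $r+5d\,2^i$.

**Lemma 3.3.** *Points within distance $r^+$ are $r$-close. Points that are $r$-close are within distance $(1+\rho)r$, and are $r^+$-close. Points in one box of level $r$ are $r^-$-close.*

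*Proof.* Moving two points to their cell centers changes their distance by at most $d2^i$. This proves the first claim. It also shows that $r$-close points are within distance $r+6d2^i$, which is at most both $(1+\rho)r$ and $(r^+)^+$. Finally, a box has diameter at most $r=(r^-)^+$. ∎

For $p\ne q$, let $D(p,q)$ be the least level at which they are close, and let $D(p,p)=0$. Then
$$D(p,q)\le dist(p,q)\le(1+\rho)D(p,q).$$

Until Section 6, and in Appendices A–E, the terms *core at level $r$* and *$r$-cluster* refer to DBSCAN with radius $r$ under $D$. Let $c(p)$ be the least level at which $p$ is core, and let $u(p,q)$ be the merge height under $D$. Both are $\infty$ if $n<k$. Merge heights are monotone in the distances and scale with them, so
$$u(p,q)\le mh(p,q)\le(1+\rho)\,u(p,q).\tag{1}$$

The *cell graph* $F_r$ has the non-empty cells of level $r$ as vertices. Two cells are adjacent if their points are $r$-close. Let $cnt(x)$ be the number of points in cell $x$, and let $N[x]$ consist of $x$ and its neighbors. The *density* of $x$ is
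$$\delta(x)=\sum_{y\in N[x]}cnt(y).$$
The points of $x$ are core exactly when $\delta(x)\ge k$, and we then call $x$ core. The $r$-clusters correspond to the components of the subgraph induced by the core cells. A cell with no neighbor is *solitary*.

### 3.3 The Octaves That Matter

The *zone* of a point $p$ in octave $i$ is the ball of radius $48db\,2^i$ around $p$. It meets $O(1)$ boxes and $O(b^d)$ cells. By Lemma 3.3, at every level of the octave it contains all cells within three hops of the cell of $p$.

**Lemma 3.4.** *A structure with $O(n)$ space and $O(\log n)$ update time supports the following operations.*

1. *Count the points in a cell or dyadic cube, or return any one of them by rank, in $O(\log n)$ time.*
2. *Given $p\in P$ and $k\geq 2$, compute $c(p)$ in $O_\rho(\log^2n)$ time.*
3. *Given $p$ and $j\ge1$, compute in $O_\rho(\log^2n)$ time a set $I_j(p)$ of $O(\Lambda)$ octaves with the following property. In every other octave, if the zone of $p$ contains at least $j$ points of $P\setminus\{p\}$, then the cell of $p$ contains the $j$ points of $P\setminus\{p\}$ nearest to $p$.*

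The proof is in Appendix A. By operation 1, the part of $F_r$ within $O(1)$ hops of a cell can be computed, with its counts, in $O_\rho(\log n)$ time. We call this a *local inspection*.

## 4 DYNAMIC $\rho$-APPROXIMATE OPTICS

Fix $k\ge2$ throughout this section.

### 4.1 The Exit Tree

We begin with an observation that lets us skip most levels.

**Lemma 4.1.** *If a cell is core and solitary at level $r$, its points form both an $r$-cluster and an $r^-$-cluster. Hence the cell of $p$ is not solitary at level $c(p)$ or at level $u(p,q)$, when these are finite.*

*Proof.* The cell has at least $k$ points. They are pairwise $r^-$-close, and none is $r$-close to an outside point. ∎

Call a cell *active* at level $r$ if it is non-empty, core, and not solitary. Define a graph $G$ as follows.

- It has a *node* $(r,X)$ for each level $r$ and each box $X$ containing an active cell.
- Two nodes of the same level are joined if their boxes contain adjacent active cells.
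- It has an isolated *root* of level $\infty$.

The non-empty cells of a box are pairwise adjacent. Thus every $r$-cluster is either a solitary cell or corresponds to exactly one component of $G$ at level $r$.

The *chain* of a point $p$ lists the nodes $(r,X)$ with $p\in X$, over all levels $r$ at which the cell of $p$ is active. It lists them in ascending order and ends with the root. By Lemma 4.1, it starts at level $c(p)$. The same lemma gives:

> $(\ast)$ The chains of distinct points $p,q$ first visit a common component at level $u(p,q)$. From there on, they visit the same components.

Suppose $c(p)$ lies in octave $i$. The *atom* of $p$ is the set of points of $P$ in the dyadic cube of side $2^{i-2}$ containing $p$. This cube lies within one cell at level $c(p)$, and within one cell at level $c(p)^-$. All its points therefore have the same value of $c$, which we call the *level* of the atom. It follows that the atoms partition $P$. If $n<k$, all of $P$ is one atom of level $\infty$.

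**Definition 4.2.** *An **exit tree** consists of:*

- *a spanning forest of $G$;*
- *one **exit** for each component other than the root, namely an edge from one of its nodes to the next node on some chain through that node (the chain's point is a **witness** of the exit);*
- *one leaf per atom, attached to the first node of its points' chains.*

Every exit leads to a higher level. So this is a tree, and levels never decrease toward the root. Witnesses must exist, but we do not store them.

**Lemma 4.3.** *For distinct $p,q$, the lowest common ancestor of their atoms has level $u(p,q)$.*

*Proof.* If the atoms coincide, then $u(p,q)=c(p)$. Suppose they differ. If the chain of $p$ visits a component, then $p$ and the witness of its exit are in the same cluster. By $(\ast)$, the exit leads to the next component on the chain of $p$. So the path from the atom of $p$ to the root visits exactly the components of its chain, and likewise for $q$. The two paths first share a component at level $u(p,q)$. They meet inside it, because it has only one exit or is the root. ∎

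**The diagram.** Take any Euler tour starting at the loop token of the root. Label each token with the level of the vertex at which it ends. Directly after the loop token of each atom, list its points in Z-order. This orders $P$.

The first point gets height $\infty$. Every other point gets the largest label between it and the preceding point. If no token lies between them, it gets the level of its atom.

Between two atoms, the tour visits their lowest common ancestor and stays within its subtree. Lemma 4.3 thus gives $\max_{i<t\le j}h_t=u(o_i,o_j)$. By (1), the diagram is $\rho$-faithful.

We store the sequence in a balanced tree with point counts and maximum labels. In $O(\log n)$ time it returns the $i$-th bar, the position of a point, the highest bar in a range, or the ends of the $H$-valley containing a point.

### 4.2 The Algorithm

Let $p$ be the point inserted or deleted. Let $P^0$ and $P^1$ be the datasets without and with $p$. An octave, and each of its levels, is *hot* if the octave belongs to
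$$I_1(p)\cup I_{k-1}(p)\cup I_k(p).$$
A pair $(r,X)$ is *dirty* if $r$ is hot and the box $X$ meets the zone of $p$. There are $O(\Lambda/\rho)$ dirty pairs. A point of $P^0$ is *affected* if its value of $c$ differs between $P^0$ and $P^1$.

**Lemma 4.4.** *The following hold for every update.*

1. *Only dirty nodes, and edges between them, enter or leave $G$. The chain of a point other than $p$ gains or loses only dirty nodes.*
2. *Ignoring $p$, the affected points make up $O(\Lambda\min\{k,\rho^{-d}\})$ whole atoms in each of $P^0$ and $P^1$. Those of $P^1$ subdivide those of $P^0$ into Z-order intervals, and all can be found in $O_\rho(\log^2n)$ time. The other atoms change only by gaining or losing $p$.*

The proof is in Appendix B. An update has three steps.

**Step 1: Cutting.** In the old tree, identify the following exits, and then cut them all:

- (a) the exit of each component that contains a dirty node;
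- (b) each exit whose upper end is dirty;
- (c) for each dirty $(r,X)$ such that $X$ contains a solitary core cell, the exit that jumps over level $r$ on the way from that cell's points to the root.

Also detach the atoms of affected points, and the atom of $p$ if it is about to become empty.

**Step 2: Repairing $G$ and the atoms.** Find the changes to $G$ by local inspections. Pass them to the spanning forest structure of Lemma 2.1, and mirror its links and cuts in the tours. Insert or remove $p$. Split or concatenate the detached point lists to form the new atoms, and attach these.

**Step 3: Restoring exits.** For each non-root component without an exit, pick a node $(r,X)$ and a point $q$ in an active cell of $X$. Link $(r,X)$ to the next node on the chain of $q$. Finally, rotate the tour so that it starts at the root.

**Lemma 4.5.** *These steps produce an exit tree of the new dataset. They cut and create $O(\Lambda/\rho)$ exits, which can be found in $O_\rho(\log^2n)$ time.*

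The proof is in Appendix C.

**Number of edits.** Let $M=\Lambda(1/\rho+\min\{k,\rho^{-d}\})$. The graph $G$ has degree $O(1)$, so $O(\Lambda/\rho)$ of its edges change. By Lemmas 2.1, 4.4, and 4.5, the update performs $O(M)$ splits, concatenations, and insertions or deletions of items.

The new sequence thus consists of $O(M)$ intact pieces of the old one and $O(M)$ new items. Rearranging the pieces takes $O(M)$ moves. A height can change only at $p$, at the first point of a piece, or in a newly formed atom. In an atom, all bars but the first have the same height. Hence $O(M)$ height assignments suffice.

**Time and space.** An update takes $O_\rho(\log^2n)$ amortized time. The graph $G$ depends only on $P$, and an insertion adds $O(\Lambda/\rho)$ nodes. So $G$ has size $O(n\Lambda/\rho)$. This proves:

**Theorem 4.6.** *Fix $d$, and let $P$ have word-size integer coordinates. For any given minPts $=k$ and $0<\rho<1$, a $\rho$-faithful (hence $\rho$-approximate) OPTICS diagram can be maintained deterministically under insertions and deletions with:*

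- *$O(\Lambda(1/\rho+\min\{k,\rho^{-d}\}))$ edits per update in the worst case;*
- *$O_\rho(\log^2n)$ amortized update time and $O_\rho(n\operatorname{polylog}n)$ space;*
- *$O(\log n)$ time to retrieve a bar, a position, a range maximum, or the ends of a valley.*

## 5 CLUSTER GROUP-BY QUERIES FOR ALL PARAMETERS

### 5.1 From Densities to Weights

Now let $k$ be part of the query. At a single level, a maximum spanning forest with respect to the densities would encode the clusters for every $k$. We cannot afford to store the densities, because one update can change them at too many levels.

Call a cell $x$ *dominant* in $F_r$ if $cnt(x)$ exceeds the total count of the other cells within three hops of $x$. Solitary cells are dominant. Two dominant cells are more than three hops apart. Define
$$wt(y)=\begin{cases}\infty&\text{if } y\in N[x]\text{ for a dominant }x,\\ \delta(y)&\text{otherwise.}\end{cases}$$

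Let $W$ be the disjoint union of the graphs $F_r$ over all levels, with solitary cells omitted. An edge has the smaller of the weights of its ends. The graph $W$ does not depend on $k$. Appendices D and E prove that it retains enough information and changes slowly.

**Lemma 5.1.** *Fix $r$ and $k\ge1$, and let $y$ be a core cell.*

1. *If $y\in N[x]$ for a dominant $x$ with $cnt(x)\le k$, then the cluster of $y$ lies within $N[x]$.*
2. *Otherwise, the cluster of $y$ is its component in the subgraph of $F_r$ induced by the cells of weight at least $k$.*

**Lemma 5.2.** *The graph $W$ has size $O_\rho(n)$. An update inserts, deletes, or reweights $O_\rho(\log n)$ of its edges, and these can be found in $O_\rho(\log^3n)$ time.*

### 5.2 The Index

**Structure.** We keep the structure of Lemma 3.4 and a maximum spanning forest of $W$. The forest is also stored in rooted link-cut trees [18]. Queries never change the roots. By Lemmas 2.1 and 5.2, an update takes $O_\rho(\log^5n)$ amortized time.

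**Naming a cluster.** Given $r$, $k$, and a cell $y$, a local inspection tells whether $y$ is core and which case of Lemma 5.1 applies. In case 1, or if $y$ is solitary, it reveals the whole cluster. We then name the cluster by its lexicographically smallest cell.

Otherwise, the cluster is the component of $y$ among the forest edges of weight at least $k$. We name it by its vertex nearest the root. To find that vertex, expose the path from $y$ to the root and use path minima to locate the first edge of weight below $k$.

In either case the name is a cell of the cluster and does not depend on the choice of $y$. Finding it takes $O_\rho(\log n)$ amortized time.

**Group-by queries.** Let $r$ be the largest level not exceeding $\epsilon$. For each $q\in Q$, with cell $y$, collect the names of the core cells in $N[y]$. Sorting by name yields the exact DBSCAN answer under $D$.

Since $D\le dist\le(1+\rho)D$, this clustering has the usual *sandwich guarantee*. Every true cluster at $(\epsilon,k)$ is contained in one of ours, and each of ours is contained in a true cluster at $((1+\rho)\epsilon,k)$.

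**Diagram queries.** Let $2\le k\le n$. (For $k>n$, all heights are infinite.) At each level, give a core point the name of its cluster as its *key*, and give a non-core point itself as its key. Fix any total order on keys.

Order two points $p,q$ by their keys at level $u(p,q)^-$. This is the leaf order of the cluster hierarchy when the children of each cluster are sorted by key. It is therefore a total order in which every cluster is contiguous. Give each point after the first the height $u(o_{t-1},o_t)$. Contiguity implies $\max_{i<t\le j}h_t=u(o_i,o_j)$, so by (1) we obtain a $\rho$-faithful diagram $\sigma_k$. We do not store it.

The *restriction* of $\sigma_k$ to $Q$ lists $Q$ in this order. Each point gets the largest height in $\sigma_k$ since the preceding point of $Q$, which is their value of $u$.

To compute $u(p,q)$, let $U=\max\{c(p),c(q),D(p,q)\}$. Clearly $c(p),c(q)\le u(p,q)\le U$. Also, $p$ and $q$ are joined by fewer than $n$ steps of Euclidean length at most $2u(p,q)$. Hence
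$$U/(2n)\le u(p,q)\le U.$$
This range has $O(b\log n)$ levels, and binary search with cluster names finds $u(p,q)$. We compute $c$ once for each point of $Q$ and then sort $Q$ with $O(|Q|\log n)$ comparisons. This proves:

**Theorem 5.3.** *Fix $d$, let $P$ have word-size integer coordinates, and let $0<\rho<1$. There is a deterministic structure with $O_\rho(n\operatorname{polylog}n)$ space and $O_\rho(\log^5n)$ amortized update time that supports the following queries for any $Q\subseteq P$.*

1. *Given any $\epsilon$ and $k$, group $Q$ by a clustering with the sandwich guarantee, in $O_\rho(|Q|\log n)$ amortized time.*
2. *Given any $k$, return the restriction to $Q$ of a $\rho$-faithful diagram $\sigma_k$ of $P$, in $O_\rho(|Q|\log^2n\log\log n)$ amortized time.*

*Neither the clustering nor $\sigma_k$ depends on $Q$.*

As an application, let $Q$ consist of $m$ independent uniform samples from $P$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], with probability at least $1-2e^{-2m\eta^2}$, every prefix of $\sigma_k$ holds the same fraction of the samples as of $P$, up to $\eta$. The samples then estimate the relative width of every valley within $2\eta$, and their merge heights are those of $\sigma_k$. Thus a sketch of the diagram at fixed resolution, for any *minPts*, takes polylogarithmic time. By contrast, running OPTICS on a sample was observed to distort the heights [9, Appendix F].

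## 6 LOWER BOUNDS

Two constructions account for the two terms in the edit bound of Theorem 4.6. In the first, three clusters absorb small groups of points at interleaved heights. Connecting the clusters forces three sorted lists to be merged, and a diagram offers only two sides on which to place them. In the second, one new point determines every core distance. Moving that point forces the data to be sorted in a new direction. Appendix F gives the details.

**Theorem 6.1.** *Let $d\ge2$.*

1. *For every $k$ and $0<\rho<1$, there are a dataset and a cycle of $O(1)$ updates returning to it such that any choice of $\rho$-faithful diagrams needs $\Omega(1/\rho+\min\{k,\rho^{-d}\})$ edits per cycle.*
2. *For constant $k$ and arbitrarily large $n$, there is such a cycle on $n$ points for which exact OPTICS diagrams, with $\epsilon_{max}$ sufficiently large, need $\Omega(n)$ edits per cycle.*

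The cycles can be repeated. The bounds therefore hold in the amortized sense, even for algorithms that know the future and have unlimited time.

## 7 CONCLUSIONS

In fixed dimension and at fixed precision, an approximate OPTICS diagram can follow a changing dataset with a constant number of edits and polylogarithmic amortized time per update. The exact diagram cannot. Under the same assumptions, neither DBSCAN parameter has to be chosen before the data arrive.

Some limitations remain. Our time bounds are amortized, and their dependence on $1/\rho$ is worse than that of the static algorithm in [9]. The index of Section 5 gives restrictions of every diagram, but not access to a bar by its position. Finally, a factor $\log(2/\rho)$ separates our upper and lower bounds on edits.

## APPENDIX

### A PROOF OF LEMMA 3.4

We use shifted Z-orders, a standard device (cf. [3]). Assume $w$ is even, and let $\tau$ be the $w$-bit number $0101\ldots01$. For each $v\in\{0,\tau\}^d$, store $P+v$ in Z-order in a balanced tree with subtree sizes. A dyadic cube is an interval of the order, and a cell is a union of $2^d$ dyadic cubes. This gives operation 1.

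Let $t_j$ be the distance from $p$ to its $j$-th nearest point in $P\setminus\{p\}$. We first compute a value $t$ with $t_j\le t\le16d\,t_j$.

For each $v$, find the smallest dyadic cube containing $p+v$ and $j$ other shifted points. The side of the smallest dyadic cube containing $p+v$ and $q+v$ is monotone as $q+v$ moves away from $p+v$ in either direction of the order. So this is a selection in two sorted sequences, which takes $O(\log^2n)$ time. Let $t$ be $d$ times the smallest side found. Then $t\ge t_j$.

For $1\le i\le w$, the number $\tau$ is at distance at least $2^i/4$ from every multiple of $2^i$. Hence an interval shorter than $2^i/4$ lies in one dyadic interval of length $2^i$, either as it is or after shifting by $\tau$. For $i>w$, one dyadic cube contains all the data. Taking the least $2^i>8t_j$ and choosing $v$ coordinate by coordinate shows that $t\le16d\,t_j$.

For operation 2, note that $t_{k-1}/2\le c(p)\le t_{k-1}$ when $n\ge k$. It suffices to inspect the levels of $O(1)$ octaves.

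For operation 3, return the empty set if $|P\setminus\{p\}|<j$. Otherwise, start with the octaves whose zone radius is at least $t/(16d)$ and which satisfy $2^i\le4t$. There are $O(\Lambda)$ of them. In lower octaves, the zone contains fewer than $j$ points of $P\setminus\{p\}$.

Now consider the octaves with $2^i>4t$. In each coordinate, the cell boundaries of octave $i$ are the odd multiples of $2^{i-1}$. All of them are multiples of the least power of two exceeding $2t$. The interval of radius $t$ around a coordinate of $p$ contains at most one such multiple. That number is a boundary in at most one octave, identified by its lowest set bit. Add these at most $d$ octaves to $I_j(p)$. In every remaining octave with $2^i>4t$, the cell of $p$ contains the ball of radius $t$ around $p$. ∎

### B PROOF OF LEMMA 4.4

Passing from $P^0$ to $P^1$ can only activate cells. Suppose that it activates a cell $y$ at level $r$, and let $x$ be the cell of $p$. Then $y\in N[x]$ in the cell graph of $P^1$. We claim that $r$ is hot.

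Since $y$ is not solitary, $x$ has a neighbor. So the zone contains a point of $P^0$ outside $x$. Suppose that $r$ is not hot, and apply Lemma 3.4(3) three times.

- With $j=1$: the cell $x$ contains a point of $P^0$, so $F_r$ is the same for both datasets. The density of $y$ must then have risen from $k-1$ to $k$. Hence the zone contains at least $k-1$ points of $P^0$.
- With $j=k-1$: the cell $x$ contains at least $k-1$ points of $P^0$. Counting the point outside $x$, the zone contains at least $k$.
- With $j=k$: the cell $x$ contains at least $k$ points of $P^0$. So $y$ was already core, a contradiction.

Thus a cell changes its activity only at a hot level and within one hop of $x$. The boxes of such a cell and of its neighbors are dirty. This proves part 1.

For part 2, write $c^0$ and $c^1$ for the two versions of $c$. If $c^0(q)=c^1(q)$, the cube defining the atom of $q$ is the same in both datasets, and none of its points is affected. So the affected points make up whole atoms, ignoring $p$. Since $c^1\le c^0$, the cubes for $P^1$ are contained in those for $P^0$.

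Let $q$ be affected. At level $c^1(q)$, its cell is active for $P^1$ by Lemma 4.1, but is not core for $P^0$. So this level is hot and $q$ lies in the zone.

Fix a hot octave $i$, and consider the affected points $q$ with $c^1(q)$ in that octave. They lie in $O(b^d)$ dyadic cubes of side $2^{i-2}$. They also lie in $O(1)$ boxes. A box containing such a $q$ has fewer than $k$ points of $P^0$, since otherwise $q$ would be core for $P^0$ at level $c^1(q)$. These points therefore form $O(\min\{k,b^d\})$ atoms of $P^1$. Summing over the hot octaves gives the bound.

To find the atoms, take a point other than $p$, if there is one, from each dyadic cube of side $2^{i-2}$ that meets the zone. Compute its values $c^0$ and $c^1$ by Lemma 3.4. ∎

### C PROOF OF LEMMA 4.5

**Finding the exits to cut.** For a node of level $r$, the first token with label above $r$ after its loop token traverses the exit of its component. This finds type (a).

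For type (c), a solitary cell is the only non-empty cell in its box. By Lemma 4.1 and $(\ast)$, its points share their last component below level $r$. The required exit is the first token with label above $r$ after any of these points.

For type (b), we show that a node $(r,X)$ is the upper end of at most one exit, so that one pointer suffices. Witnesses of such exits lie in $X$ and are core at level $r^-$. They thus belong to one $r^-$-cluster. By $(\ast)$, their last components below $r$ coincide, and that component has one exit.

Each dirty pair therefore accounts for at most three cuts.

**Uncut exits remain valid.** Let $e$ be an uncut exit from node $\alpha$ to node $\beta$. The component of $\alpha$ has no dirty node, so it is unchanged. The node $\beta$ is not dirty either.

We first show that $e$ had a witness $q\ne p$ before the update. Suppose $p$ was a witness. The boxes of $\alpha$ and of $\beta$ (unless $\beta$ is the root) contain $p$, so their levels are not hot. The cell of $p$ is not solitary at these levels. By Lemma 3.4(3) with $j=1$, the nearest neighbor $q$ of $p$ shares the cell of $p$ at these levels. Hence the chain of $q$ passes through $\alpha$ and $\beta$, and by $(\ast)$ it does so consecutively.

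By Lemma 4.4, the new chain of $q$ still contains $\alpha$ and $\beta$. Suppose it gained a node $(r,X)$ between them. That pair is dirty. Before the update, the cell of $q$ at level $r$ was core but not active, so it was solitary. Then $e$ would have been cut under (c). Hence $q$ is still a witness.

**Components needing an exit.** The components without dirty nodes are the same before and after the update. All other components lost their exits under (a). So no component has two exits after Step 2. Those with none are the components containing a dirty node or the lower end of a cut exit. This gives $O(\Lambda/\rho)$ candidate nodes, and connectivity queries remove duplicates.

**Finding the next node of a chain.** Let the cell of $q$ be active at level $r$. We seek the least level $r'>r$ at which it is not solitary. If there is none, the next node is the root.

Inspect level $r^+$ first. If the cell is solitary there, let $S$ be its set of points and let $j=|S|\ge k\geq 2$. By Lemma 4.1, the cell of $q$ holds exactly $S$ for as long as it stays solitary. At level $r'$, every point in the cell of $q$ is $(r')^-$-close to $q$, and so belongs to $S$. The zone of $q$ at that level contains $S$, as well as some point outside the cell.

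Suppose the octave of $r'$ is not in $I_{j-1}(q)\cup I_j(q)$. The zone has at least $j-1$ points other than $q$, so the cell does too. The zone then has at least $j$ such points, so the cell does too. This contradicts $|S|=j$.

It therefore suffices to inspect the levels above $r$ in these $O(\Lambda)$ octaves, which takes $O_\rho(\log^2n)$ time.

Finally, an atom that stays attached keeps its level and its cube, so it is still attached to the correct node. ∎

### D PROOF OF LEMMA 5.1

Let $x$ be dominant, and let $z$ be exactly two hops from $x$. The set $N[z]$ excludes $x$ and lies within three hops of it. So $N[z]$ contains no dominant cell, and
$$wt(z)=\delta(z)<cnt(x).$$

If $cnt(x)\le k$, every such $z$ is non-core and has weight below $k$. Thus no path leaves $N[x]$, either in the subgraph of core cells or in the subgraph of cells of weight at least $k$. This proves part 1.

Outside these sets $N[x]$, the conditions $\delta(y)\ge k$ and $wt(y)\ge k$ agree. Indeed, either $wt(y)=\delta(y)$, or $y\in N[x]$ for a dominant $x$ with $cnt(x)>k$, in which case both conditions hold. This proves part 2. ∎

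### E PROOF OF LEMMA 5.2

An insertion of $p$ creates edges in $F_r$ only if the cell of $p$ was empty and its zone was not. The octave then belongs to $I_1(p)$. So an insertion adds $O_\rho(1)$ edges. Since $W$ depends only on $P$, its size is $O_\rho(n)$.

For the weights we use a doubling argument, like the one that counts light edges in a heavy-path decomposition [18]. Let $J$ be the union of $I_j(p)$ over all powers of two $j\le|P^0|$. Then $|J|=O(\Lambda\log n)$.

Consider a level whose octave is outside $J$. Let $x$ be the cell of $p$, and let $s$ be the number of points of $P^0$ in the zone. If $s=0$, then $x$ is empty or solitary, and $W$ does not change at this level.

Otherwise, let $j$ be the largest power of two not exceeding $s$. By Lemma 3.4(3), $x$ contains at least $j>s/2$ points of $P^0$. Hence $F_r$ is unchanged, and $x$ is dominant for both datasets. No other cell within three hops of $x$ is dominant for either dataset. The dominance of more distant cells does not involve $cnt(x)$. Densities change only on $N[x]$, where the weights remain $\infty$. Again, $W$ does not change at this level.

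At each of the remaining $O(b\Lambda\log n)$ levels, dominance changes only within three hops of $x$, vertex weights within four, and edges within five. A local inspection finds these $O_\rho(1)$ changes. Computing $J$ takes $O_\rho(\log^3n)$ time. ∎

### F PROOF OF THEOREM 6.1

An edit creates at most three pairs of adjacent bars and destroys at most three. The same holds for the order restricted to any fixed subset of the points. By Definition 3.1, if $x$ lies between $p$ and $q$ in a $\rho$-faithful diagram, then
$$mh(p,x)\le(1+\rho)\,mh(p,q).\tag{2}$$
In particular, a set is contiguous if its internal merge heights are at most some $H$, while its merge heights to all outside points exceed $(1+\rho)H$.

Both constructions below can be translated and scaled to have integer coordinates of logarithmic length. Every update needs at least one edit, so we may assume that their parameters $L$ and $m$ exceed any given constant.

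**The bound $\Omega(1/\rho)$.** Let $L=\lfloor1/(11\rho)\rfloor$. We build three *arms* in the plane, indexed by $a\in\{0,1,2\}$. Arm $a$ has *wire sites*
$$(a(2L+2)+x,\ 0),\qquad x=0,\dots,2L.$$
For $j=0,\dots,L-1$, it also has a *tooth* with index $\ell=3j+a$ at
$$(a(2L+2)+2j+1,\ y_\ell),\qquad y_\ell=1.2+\frac{\ell}{6L}.$$
Replace every site and tooth by $k$ points, packed tightly enough to preserve the strict inequalities below.

Consecutive wires are separated by a gap of length 2. The cycle inserts one point at the middle of each of the two gaps, and then deletes both. Every point is $1.05$-core throughout. We have
$$1.05(1+\rho)<1.2,\qquad (1+\rho)y_\ell<y_{\ell+1},\qquad y_\ell<1.7,\qquad 1.7(1+\rho)<2.$$

Before the insertions, each arm is contiguous. So exactly two adjacent pairs of bars come from different arms.

After the insertions, the three wires and the two new points form one contiguous set. Each tooth is contiguous. So is the union of the joined wire with teeth $0,\dots,\ell$, for every $\ell$. The teeth therefore lie on the two sides of the wire, with indices increasing outward.

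At least $3L-2$ pairs of teeth are adjacent. Teeth of the same arm differ in index by at least 3, so each side has at most $L-1$ adjacent pairs from the same arm. Hence at least $L$ adjacent pairs come from different arms. The two insertions need at least $(L-2)/3$ edits.

**Exact OPTICS.** The argument above uses contiguity only for thresholds $H\geq1.05$, at which all points are core. For such $H$, the fact recalled in Section 2.1 makes every cluster contiguous in the exact diagram, provided $\epsilon_{max}\ge2$. The argument then applies for arbitrary $L$. Since $n=\Theta(kL)$, this proves part 2.

**The bound $\Omega(\min\{k,\rho^{-d}\})$.** Let
$$m=\big\lfloor\min\{(k-1)^{1/d},\ 1/(18d\rho)\}\big\rfloor,\qquad A=\{0,1/m,\dots,(m-1)/m\}^d.$$
The dataset consists of $k-1$ points of $[0,1]^d$, including $A$. For $i=1,\dots,d$ in turn, the cycle inserts and then deletes the point $p_i=-2d\,e_i$, where $e_i$ is the $i$-th unit vector.

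Let $f_i(q)=dist(q,p_i)$, which lies in $[2d,3d]$. While $p_i$ is present, there are exactly $k$ points, and $p_i$ is the farthest point from every $q\in A$. Thus
$$mh(q,q')=\max\{f_i(q),f_i(q')\}\qquad\text{for distinct }q,q'\in A.$$

Call a pair of $A$ an *$i$-jump* if its $f_i$ values differ by at least $1/(3m)$. Every pair of distinct points $q,q'\in A$ is an $i$-jump for some $i$. To see this, choose $i$ to maximize $\Delta=|q_i-q'_i|$, so that $\Delta\ge1/m$. Since $f_i(q)^2=\|q\|^2+4dq_i+4d^2$, the squared values differ by at least $4d\Delta-2d\Delta$. The values themselves therefore differ by at least $2d\Delta/(6d)=\Delta/3$.

Consider the order on $A$ while $p_i$ is present. Start at a point minimizing $f_i$ and walk outward in either direction. By (2), $f_i$ never falls more than $3d\rho\le1/(6m)$ below its running maximum. So a step that is an $i$-jump must go upward, and it raises the running maximum by at least $1/(6m)$. There are at most $6dm$ such steps in each direction.

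Hence at most $12d^2m$ pairs are adjacent in all $d$ orders. At least $m^d-1-12d^2m$ adjacent pairs of the first order are destroyed during the cycle. For $d\ge2$, this requires $\Omega(m^d)=\Omega(\min\{k,\rho^{-d}\})$ edits.

Using whichever construction gives the larger bound proves part 1. ∎
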